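# Completely Decentralized Regulation with Capacity Constraints: Exact Conditions for Stable Linear Networks, and When Windup Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when control areas that never communicate can cancel an unknown constant load, from every initial state, without ever exceeding their regulation capacities. The network is any stable linear system with nonsingular steady-state gain $G$. Each area has one bounded input and measures one error. We show that no further condition is needed if the loads keep an arbitrarily small prescribed margin from the limits. Our controllers are time-invariant, are designed offline from the model, and give global asymptotic and local exponential stability. One state in each area winds up under a persistent error, and we prove that windup cannot in general be avoided. Among all finite-dimensional, locally Lipschitz, time-invariant controllers, windup-free ones exist for every margin if and only if $G$ is a $P_0$-matrix up to the signs of its rows. For a certain orthogonal $G$ with $n\ge3$ areas, they cover less than a fraction $1/(n-1)$ of the capacity. With no margin, time-invariant controllers exist if and only if $G$ is a $P$-matrix up to signs, whereas controllers with a common clock always exist.

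## I. Introduction

Each control area of an interconnected power system is expected to cancel its own control error with its own limited reserve. It usually knows neither the load change nor the actions of the other areas. Wang, Liu, Low, Zhao and Mei [1] showed that this can be done for per-node power balance. Their controller uses no communication, respects the capacity limits at all times, and converges globally for every feasible load. In that problem, however, an area's error is its own power surplus, so the steady-state gain from commands to errors is the identity. Once errors involve individual line flows, each depends on all commands, and the companion paper [2] uses communication. We ask for which couplings the guarantees of [1] can be had together.

Earlier work falls into three groups. The first treats decentralization without limits. Davison [4] characterized the solvability of linear decentralized regulation. For a stable square plant and constant disturbances, his condition is that the steady-state gain $G$ be nonsingular. Further conditions on $G$ appear when linear loops must stay stable after detuning or failure [5]–[7]. Controllers that measure only frequency are studied in [3]. The second group treats limits without decentralization. There, disturbances can be rejected up to an arbitrarily small margin [8].

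The third group treats both. Particular saturated integral controllers converge when the steady-state map is strongly monotone [9], or when the coupling is an M-matrix [10]. Decentralized saturated stabilization of a known equilibrium is studied in [11], [12]. Stabilization can be attempted with small inputs, whereas an unknown load may call for almost all of every actuator. To our knowledge, it has not been determined when arbitrary decentralized controllers can do this.

We settle the question for stable linear networks with nonsingular $G$, constant loads, and one input and one measured error per area. Time-invariant controllers are taken to be finite-dimensional and locally Lipschitz. The results are:

1. *Existence:* for every prescribed margin, a time-invariant decentralized controller rejects all loads within that margin, from all initial states (Theorem 1).
2. *Windup:* windup-free controllers can do so for every margin exactly when the principal minors of $G$ are nonnegative after sign changes of its rows. Otherwise each of them has an equilibrium with nonzero error under a strictly feasible load (Theorem 2).
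3. *Margin:* time-invariant controllers can dispense with the margin exactly when those minors can be made positive (Theorem 3).
4. *Clock:* with a common clock, neither windup nor a margin is needed (Theorem 4).

Several ingredients are classical. Signalling through the plant goes back at least to [13], [14], and injected tones have been used between inverters [15]. Closing loops on separated time scales follows [16], [17]. Degree obstructions to stabilization come from [18], and our assembly of local rest points into a false equilibrium resembles arguments about uncoupled learning [19].

Section II gives the model. Section III presents the controller and the theorems. Section IV works out two power system examples, and Section V concludes. The proofs are in the appendices.

## II. Network Model

There are $n$ areas. Area $j$ applies a scalar command $u_j$ and measures a scalar error $e_j$. The network is

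$$\dot x=Ax+B(u-p),\qquad e=Cx, \tag{1}$$

where $p\in\mathbb R^n$ is an unknown constant load. We assume throughout:

**A1:** $A$ is Hurwitz.

**A2:** The steady-state gain $G:=-CA^{-1}B$ is nonsingular. We write $H:=G^{-1}$.

Under A1 and A2, any constant additive disturbance can be brought to the form (1). Take $p$ to be the input that zeroes the steady-state error, and measure $x$ from that steady state. A2 is needed even for a centralized controller to achieve $u\to p$. Indeed, if $Gp=Gp'$, then the pairs $(x,p)$ and $(x+A^{-1}B(p'-p),p')$ give the same errors under every input.

After an affine change of each command, the capacity constraint is

$$u(t)\in U:=[-1,1]^n\qquad\text{for all }t\ge0. \tag{2}$$

A load is *feasible* if $p\in U$. We use the maximum norm and its induced norm. We write $[y]_c$ for $y$ clipped componentwise to $[-c,c]$, and $(y)_+:=\max\{y,0\}$.

**Remark 1** (Power networks). Take the model of [1] with one net regulating resource per area, and with the droop term cancelled as it is there:

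$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=P_j-p_j-D_j\omega_j-\sum_kY_{jk}(\theta_j-\theta_k),\qquad T_j\dot P_j=u_j-P_j .$$

For a connected network with $D_j>0$, this has the form (1) and satisfies A1. The state consists of the angle differences, $\omega$ and $P-p$. Since $P_j$ is a lagged copy of $u_j$, constraint (2) keeps $P_j$ within its limits if it starts there. Model (1) also admits multi-bus areas, higher-order turbines and linearized losses, provided A1 and A2 hold.

## III. Regulation under Capacity Constraints

### A. Control goals

A *time-invariant controller* is a collection of systems

$$\dot\xi_j=f_j(\xi_j,e_j),\qquad u_j=h_j(\xi_j,e_j)\in[-1,1],\qquad \xi_j\in\mathbb R^{k_j}, \tag{3}$$

with $f_j,h_j$ locally Lipschitz and the dimensions $k_j\ge1$ arbitrary. It is completely decentralized and satisfies (2). It may depend on $(A,B,C)$, but not on $p$.

**Definition 1.** Controller (3) has *range* $\rho\in(0,1]$ if, for every $p\in\rho U$, the closed loop has a globally asymptotically stable equilibrium at which $u=p$, and hence $x=0$ and $e=0$.

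**Definition 2.** Controller (3) *locks up* at $p$ if the closed loop has an equilibrium with $e\ne0$. It is *windup-free* if for every $c$ there is an $R$ with the following property. Under any constant input $|e_j|\le c$, every solution $\xi_j(t)$ exists for all $t\ge0$ and satisfies $\limsup|\xi_j(t)|\le R$.

For example, stable filters and integrators with back-calculation are windup-free.

**Definition 3.** A matrix is $P$ (respectively $P_0$) if all its principal minors are positive (respectively nonnegative). We call $G$ *signed $P$* (*signed $P_0$*) if $\Sigma G$ is $P$ ($P_0$) for some $\Sigma=\operatorname{diag}(\sigma_j)$ with $\sigma_j=\pm1$.

Table I collects the results.

**Table I. Necessary and sufficient conditions under A1 and A2**

| Controller class | Every range $\rho<1$ | Range $1$ |
|---|---|---|
| Time-invariant, windup-free | signed $P_0$ | signed $P$ |
| Time-invariant | no condition | signed $P$ |
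| Common clock (Theorem 4) | no condition | no condition |

### B. Decentralized controller

Fix $\rho<1$, put $\varepsilon:=(1-\rho)/4$, and take

$$E>2\int_0^\infty\|Ce^{At}B\|\,dt .$$

Then $\limsup|e(t)|<E$ for every feasible load and every input satisfying (2). For a small $\kappa>0$, let

$$A_\kappa:=A-\kappa BC,\qquad H_\kappa:=H+\kappa I,\qquad G_\kappa:=H_\kappa^{-1}=-CA_\kappa^{-1}B .$$

Area $k$ is assigned two frequencies $\Omega_k^\pm>0$. Let $g_{jk}^\pm$ be the $(j,k)$ entry of $C(i\Omega_k^\pm I-A_\kappa)^{-1}B$. The control law of area $j$ is

$$u_j=[r_j]_{\rho+\varepsilon}+[z_j]_{\varepsilon_j}-\kappa[e_j]_E+\delta\sum_\pm a_j^\pm\cos(\Omega_j^\pm\varphi_j), \tag{4a}$$

$$\dot z_j=\delta^4\gamma_j\big([z_j]_{\varepsilon_j}-z_j-\sigma_je_j\big), \tag{4b}$$

$$\dot r_j=\delta^4\gamma_0\big([r_j]_{\rho+\varepsilon}-r_j+[z_j]_{\varepsilon_j}-d_j+[d_j]_\eta\big), \tag{4c}$$

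$$\dot m_j=\delta^3(e_j-m_j), \tag{4d}$$

$$\dot\varphi_j=\psi_j-(1-\psi_j)\varphi_j, \tag{4e}$$

$$\dot\zeta_{jk}^\pm=(i\Omega_k^\pm-\delta^2)\zeta_{jk}^\pm+\delta^2e_j . \tag{4f}$$

Here $\zeta_{jk}^\pm\in\mathbb C$, the index $k$ runs over the areas with $(H_\kappa)_{jk}\ne0$, and

$$a_j^\pm:=\big[(\pm m_j-2\eta)_+\big]_E,\qquad \psi_j:=\big[(|m_j|/\eta-1)_+\big]_1,$$

$$\hat a_{jk}^\pm:=\left[\frac{2|\zeta_{jk}^\pm|}{\delta|g_{jk}^\pm|}\right]_E,\qquad d_j:=\sum_k(H_\kappa)_{jk}\big(\hat a_{jk}^+-\hat a_{jk}^-\big).$$

The constants are chosen in Appendix A. They satisfy $\varepsilon_j\le\varepsilon$, $\kappa E\le\varepsilon$ and $\delta E\le\varepsilon$. At most one of $a_j^\pm$ is nonzero, so $|u_j|\le\rho+4\varepsilon=1$. Thus (4) is of the form (3).

**Remark 2** (Implementation). At run time, area $j$ uses only $e_j$. It has at most $4n+4$ real states. Detection is by amplitude, so the phases $\varphi_j$ need not be synchronized. All states except $\varphi_j$ are ultimately bounded under bounded errors, and $\varphi_j$ affects the command only through a cosine.

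### C. Design rationale

The command consists mainly of a base point $r_j$ and a small correction $z_j$. The integrators (4b) can remove the error once $r$ is close to $p$. The difficulty is to bring $r$ there. In steady state, the offset of area $j$ is $(H_\kappa e)_j$, which involves errors that this area does not measure.

An area with a persistent error therefore emits a weak tone. The frequency of the tone gives the sign of the error, and the amplitude gives its size. The proportional term in (4a) relays the tone to every area that needs it. The filters (4f) recover the amplitudes, and (4c) moves the base point accordingly.

The tone has to start from every initial state. A windup-free oscillator cannot ensure this, because it has a rest point for every constant input. The phase (4e) has none while $|m_j|\ge2\eta$, since it then grows at unit rate. When the errors become small, the tones stop, the phases return to zero, and the closed loop becomes linear.

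### D. Asymptotic stability

**Theorem 1.** *Suppose A1 and A2 hold, and let $0<\rho<1$. The constants in (4) can be chosen so that the controller has range $\rho$. Moreover:*

1. *For each $p\in\rho U$, the equilibrium is locally exponentially stable, and along every trajectory the tones vanish after a finite time.*
2. *The same controller has these properties for all plants (1) in a neighbourhood of $(A,B,C)$.*

No controller can balance a load outside $U$. Hence, up to an arbitrarily small margin, the absence of communication does not shrink the set of loads that can be rejected globally. The proof is in Appendix A. It uses small gains, and we make no claim about the speed of convergence.

### E. Necessity of windup and of the margin

**Theorem 2.** *Suppose A1 and A2 hold.*

1. *If $G$ is signed $P_0$, then for every $\rho<1$ some windup-free controller (3) has range $\rho$.*
2. *Otherwise there is $\rho_0<1$, depending only on $G$, such that every windup-free controller (3) locks up at some $p\in\rho_0U$.*
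3. *If $\det H\cdot\prod_jH_{jj}<0$, the conclusion of part 2 holds with*

$$\rho_0=\max_j\frac{\ell_j}{\ell_j+2|H_{jj}|},\qquad \ell_j:=\max_{k\ne j}|H_{kj}|. \tag{5}$$

**Theorem 3.** *Suppose A1 and A2 hold. A controller (3) with range $1$ exists if and only if $G$ is signed $P$. In that case it can be chosen windup-free.*

Both theorems are proved in Appendix B. For ordinary saturated integrators, the role of $P$-matrices is familiar from linear complementarity [20]. The main content here is necessity: no choice of nonlinear dynamics, of any order, avoids the conditions.

**Remark 3** (Scope). A lock-up equilibrium need not be stable. It rules out convergence from every initial state, but we do not exclude convergence from almost every one. The negative results concern the class (3). They do not cover hybrid controllers or areas with additional measurements.

### F. Controllers with a common clock

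By the Cayley–Hamilton theorem, $H=\sum_{l=0}^{n-1}\alpha_lG^l$ for some scalars $\alpha_l$. Synchronized areas can let the network compute the powers of $G$. Polynomials are used in a similar way in finite-time consensus [21].

Choose $\delta>0$ with $2\delta\|G^l\|\le1$ for $1\le l\le n$. Divide time into cycles of $2n-1$ slots of length $T$, and sample $e_j$ at the end of each slot. Area $j$ stores $r_j\in[-1,1]$ and acts as follows in each cycle.

1. Apply $u_j=r_j$ for one slot, and call the sample $m_j^0$.
2. For $l=1,\dots,n-1$, put $v_j:=[\delta m_j^{l-1}]_1$. Apply $u_j=(1-|v_j|)r_j\pm v_j$ in two successive slots. With the samples $e_j^\pm$, set $m_j^l:=(e_j^+-e_j^-)/(2\delta)$.
3. Replace $r_j$ by $[r_j-\sum_l\alpha_lm_j^l]_1$.

Only $r_j$ is carried over between cycles, so nothing winds up.

**Theorem 4.** *Suppose A1 and A2 hold and $T$ is large enough. Then this controller satisfies (2). There are $c,\lambda>0$ such that, for all $p\in U$, $r(0)\in U$ and $x(0)$,*

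$$|x(t)|+|u(t)-p|\le ce^{-\lambda t}\big(|x(0)|+|r(0)-p|\big).$$

The proof is in Appendix C.

## IV. Case Studies

Both examples are exact calculations for the swing model of Remark 1, with equal capacities.

### A. Tie-line bias control

Let $e_j$ be the net export of area $j$ plus $b_j\omega_j$. With $D:=(D_j)$ and $\bar D:=\sum_jD_j$, we have $G=I+(b-D)\mathbf 1^T/\bar D$. Its principal minor on an index set $S$ is

$$\frac1{\bar D}\Big(\sum_{j\in S}b_j+\sum_{j\notin S}D_j\Big).$$

For positive biases $G$ is therefore $P$, and the whole capacity is usable without windup. The choice $b=D$ gives $G=I$, as in [1].

To see how large the loss in Theorem 2 can be, take $n\ge3$, equal $D_j$, and the artificial bias $b=-D$. Then $G=H=I-\frac2n\mathbf 1\mathbf 1^T$ is orthogonal with determinant $-1$, and (5) gives $\rho_0=1/(n-1)$. The range of windup-free controllers thus tends to zero as the network grows, while (4) achieves every range below $1$.

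### B. Holding one tie line in a loop

Three buses form a triangle with unit susceptances. Area 1 consists of a regulating unit at bus 1 and an unregulated bus 3. Area 2 is bus 2. Area 1 holds the flow from bus 2 to bus 3 at its schedule, and area 2 holds the frequency.

In steady state,

$$3e_1=u_2-p_2+(D_3-D_2)e_2,\qquad (u_1-p_1)+(u_2-p_2)=\bar De_2 .$$

Hence

$$H=\begin{pmatrix}-3&D_1+2D_3\\3&D_2-D_3\end{pmatrix},\qquad \det H=-3\bar D .$$

All three regimes occur. The gain is signed $P$ if $D_2>D_3$, signed $P_0$ but not signed $P$ if $D_2=D_3$, and neither if $D_2<D_3$.

For $D=(1,1,4)$, formula (5) shows that every windup-free controller locks up at a load within $60\%$ of capacity. The mechanism can be seen with ordinary saturated integrators at $p=(-\frac12,-\frac23)$ and $u=(\frac12,-1)$, where $e=(0,\frac19)$. Area 2 sees a high frequency but is at its lower limit. Area 1 has reserve but sees no error.

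## V. Conclusion

For stable linear networks with nonsingular steady-state gain, completely decentralized time-invariant control can globally reject all constant loads up to any prescribed margin from hard capacity limits. With one input and one error per area, the principal minors of the gain decide exactly when windup, or the margin, can be dispensed with. A common clock removes both restrictions. We leave open whether a single time-invariant controller can always cover the whole interior of $U$.

## Appendix A. Proof of Theorem 1

Consider a family $\dot y=F(y,q)$, with $q$ in a convex set $Q$ and $F$ globally Lipschitz. Call it *regular* if there are globally Lipschitz functions $y^*(q)$ and $V(y,q)$, and a constant $\alpha>0$, such that

$$V(y^*(q),q)=0,\qquad V(y,q)\ge|y-y^*(q)|,\qquad \dot V\le-\alpha V\ \text{ for constant }q .$$

Then $y^*(q)$ is the only equilibrium, and it is globally exponentially stable. Since $V$ is Lipschitz, solutions of $\dot y=F(y,q(t))+\nu(t)$ with locally Lipschitz $q(t)\in Q$ satisfy

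$$\dot V\le-\alpha V+c\,(|\nu|+|\dot q|)\quad\text{a.e.} \tag{A.1}$$

A Hurwitz linear system driven by a globally Lipschitz function of $q$ is regular. Take $V$ to be a Lyapunov norm of $y-y^*(q)$.

**Lemma A.1.** *Let $\dot y=F(y,z,q)$ be regular with parameter $(z,q)\in\mathbb R^k\times Q$. Let $g$ be globally Lipschitz, and let $\dot z=g(y^*(z,q),z,q)$ be regular. Then the system $\dot y=F(y,z,q)$, $\dot z=\gamma g(y,z,q)$ is regular for all small $\gamma>0$.*

*Proof.* Let $V$ and $W$ be the two Lyapunov functions, with a common rate $\alpha$. The reduced vector field is bounded by a multiple of $W$, and it differs from $g(y,z,q)$ by at most a multiple of $V$. By (A.1), for some $c$ independent of $\gamma$,

$$\dot V\le-\alpha V+\gamma c(V+W),\qquad \dot W\le\gamma(-\alpha W+cV).$$

Hence $\frac{\alpha}{2c}V+W$ decays exponentially for small $\gamma$. Since $y^*$ is Lipschitz, a multiple of this function dominates the distance to the joint equilibrium. ∎

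**Lemma A.2.** *Let $[z]$ have components $[z_j]_{\varepsilon_j}$. Suppose one of the following holds.*

*(i) $K$ is a $P$-matrix, and $Q=\prod_j[-\varepsilon_j,\varepsilon_j]$.*

*(ii) The leading principal minors of $K$ are positive, $\varepsilon_{k+1}=\varepsilon_k/(1+2L)$, and $Q=\varepsilon_nU$. Here $L\ge\|K_{SS}^{-1}K_{SS^c}\|$ for all $S=\{1,\dots,k\}$ with $k<n$.*

*Then for some $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)>0$, the family*

$$\dot z=-\Gamma\big(K([z]-q)+z-[z]\big),\qquad q\in Q, \tag{A.2}$$

*is regular, with equilibrium $z=q$.*

*Proof.* Assume the first $k\ge0$ equations form a regular family with parameters $z_{k+1},\dots,z_n,q$. Substitute its equilibrium into

$$\Psi:=\big(K([z]-q)+z-[z]\big)_{k+1}.$$

This is a globally Lipschitz function of $z_{k+1}$ and the remaining parameters.

In case (i), each loop $j\le k$ at equilibrium has either $(K([z]-q))_j=0$ or $[z]_j=\pm\varepsilon_j$. As a function of $z_{k+1}$, $\Psi$ is therefore a continuous selection of finitely many affine functions. Its slope is $1$ where $z_{k+1}$ is saturated. Elsewhere it is a Schur complement $\det K_{S'S'}/\det K_{SS}>0$, where $S\subseteq\{1,\dots,k\}$ and $S'=S\cup\{k+1\}$.

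In case (ii), put $v_l=[z]_l$ for $l>k$ and solve $(K(v-q))_j=0$ for $j\le k$. The solution satisfies

$$|v_j|\le\varepsilon_n+2L\varepsilon_{k+1}\le\varepsilon_k\le\varepsilon_j\qquad(j\le k).$$

So $z_j=v_j$ is the equilibrium. Only $S=\{1,\dots,k\}$ occurs, and the slopes are again positive.

In both cases, $\dot z_{k+1}=-\Psi$ is regular, with $V$ the distance to the zero of $\Psi$. Lemma A.1 supplies $\gamma_{k+1}$ and completes the induction. Finally, $z=q$ is an equilibrium of (A.2). ∎

**Lemma A.3.** *Let $\dot y=Fy+b\chi$, where $F$ is a Hurwitz matrix, possibly complex, and $\chi$ is locally Lipschitz. Let $\Omega\in\mathbb R$ and $v:=(i\Omega I-F)^{-1}b$. Then*

$$\limsup|y-v\chi|\le\int_0^\infty|e^{Ft}v|\,dt\cdot\limsup|\dot\chi-i\Omega\chi| .$$

*Proof.* We have $\frac d{dt}(y-v\chi)=F(y-v\chi)-v(\dot\chi-i\Omega\chi)$. ∎

*Proof of Theorem 1.*

**Step 1: constants.** The entries of $G_\kappa$ are rational in $\kappa$, and $G_\kappa=\kappa^{-1}I-\kappa^{-2}H+\cdots$ for large $\kappa$. So for all but finitely many $\kappa$, the leading principal minors of $G_\kappa$ are nonzero, and $(G_\kappa)_{jk}\ne0$ whenever $(H_\kappa)_{jk}\ne0$. Fix such a $\kappa\in(0,\varepsilon/E]$ for which $A_\kappa$ is Hurwitz.

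The corresponding entries of $C(sI-A_\kappa)^{-1}B$ are nonzero at $s=0$. We can therefore choose $2n$ distinct positive frequencies such that $g_{jk}^\pm\ne0$ whenever $(H_\kappa)_{jk}\ne0$.

Choose $\sigma_1,\dots,\sigma_n$ successively so that $K:=\Sigma G_\kappa$ has positive leading principal minors. Take $\varepsilon_1=\varepsilon$, and take the other $\varepsilon_j$ and $\Gamma$ from Lemma A.2(ii). Put

$$\eta:=\varepsilon_n/(8\|H_\kappa\|+4).$$

Below we choose $\gamma_0\le1$ independently of $\delta$, and then a small $\delta\le\varepsilon/E$.

The closed-loop vector field has linear growth, so solutions exist for all $t\ge0$. We write $O(\delta^k)$ for a function of time whose norm has essential upper limit at most $c\delta^k$ as $t\to\infty$. Here $c$ is independent of $\delta$, of $p\in\rho U$ and of the initial state.

**Step 2: the errors are decoded.** Eventually $[e]_E=e$. Equations (4b)–(4d) are first-order lags with inputs $O(1)$. Thus $\limsup|m|<E$ and

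$$\dot z=O(\delta^4),\qquad \dot r=O(\delta^4),\qquad \dot m=O(\delta^3).$$

Define

$$s:=[r]_{\rho+\varepsilon}+[z]-p,\qquad \chi_k^\pm:=a_k^\pm e^{i\Omega_k^\pm\varphi_k}.$$

Whenever $a_k^\pm\ne0$ we have $\dot\varphi_k=1$. Therefore $\dot\chi_k^\pm=i\Omega_k^\pm\chi_k^\pm+O(\delta^3)$, whatever the value of $\varphi_k$. Also $\dot s=O(\delta^4)$.

For large $t$, the plant has matrix $A_\kappa$ and inputs $s_k+\delta\sum_\pm\operatorname{Re}\chi_k^\pm$. Lemma A.3 and superposition give

$$e_j=(G_\kappa s)_j+\delta\sum_{k=1}^n\sum_\pm\operatorname{Re}(g_{jk}^\pm\chi_k^\pm)+O(\delta^4). \tag{A.3}$$

The filters (4d) and (4f) have impulse responses of unit $L^1$ norm. Applying Lemma A.3 to (4d), with $\Omega=0$ for the first term of (A.3), yields

$$m=G_\kappa s+O(\delta). \tag{A.4}$$

For (4f), split each real part in (A.3) into components at a positive and a negative frequency. For a component at frequency $\Omega$, Lemma A.3 has

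$$v=\frac{\delta^2}{i(\Omega-\Omega_k^\pm)+\delta^2},\qquad\int_0^\infty|e^{Ft}v|\,dt=\frac{|v|}{\delta^2}.$$

The resonant component has $v=1$ and is reproduced with error $O(\delta\cdot\delta^3/\delta^2)$. All other components, including $(G_\kappa s)_j$, have $|v|\le c\delta^2$ and contribute $O(\delta^2)$. Hence

$$\zeta_{jk}^\pm=\tfrac\delta2g_{jk}^\pm\chi_k^\pm+O(\delta^2),\qquad \hat a_{jk}^\pm=a_k^\pm+O(\delta).$$

Eventually $a^+-a^-=m-[m]_{2\eta}$. With (A.4), this gives

$$d=H_\kappa\big(m-[m]_{2\eta}\big)+O(\delta)=s-H_\kappa[m]_{2\eta}+O(\delta). \tag{A.5}$$

**Step 3: the base point approaches the load.** Substituting (A.5) into (4c), the clipped terms in $r$ and $z$ cancel:

$$\dot r=\delta^4\gamma_0\big(p-r+H_\kappa[m]_{2\eta}+[d]_\eta+O(\delta)\big).$$

By the choice of $\eta$, we have $|H_\kappa[m]_{2\eta}+[d]_\eta|\le\varepsilon_n/4$. For small $\delta$, the vector $q:=p-r$ therefore satisfies

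$$\limsup|q|\le\varepsilon_n/3,\qquad\limsup|\dot q|\le\delta^4\gamma_0\varepsilon_n .$$

In particular, eventually $q\in Q$, the base point is unsaturated, and $s=[z]-q$.

**Step 4: the tones stop.** By (A.3), in the time $\delta^4t$ equation (4b) is (A.2) with an additive term $O(\delta)$. Inequality (A.1) gives

$$\limsup|z-q|\le c_*\gamma_0+c\delta,$$

where $c_*$ depends on neither $\gamma_0$ nor $\delta$. Require

$$c_*\gamma_0\le\varepsilon_n/3,\qquad \|G_\kappa\|c_*\gamma_0\le\eta/2 .$$

For small $\delta$ we get $\limsup|z|<\varepsilon_n$. Then (A.4) gives $\limsup|m|<\eta$, and the first equality in (A.5) gives $\limsup|d|<\eta$. After a finite time, therefore,

$$a^\pm=0,\qquad\psi=0,\qquad[d]_\eta=d,\qquad[z]=z .$$

**Step 5: the linear regime.** From that time on,

$$\dot x=A_\kappa x+B(z+r-p),\qquad\dot z=-\delta^4\Gamma\Sigma Cx,\qquad\dot r=\delta^4\gamma_0z . \tag{A.6}$$

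Also $\dot\varphi=-\varphi$, and $m,\zeta$ are stable filters of $Cx$.

The matrix $-\Gamma K$ is Hurwitz, by Lemma A.2 at $q=0$. By Lemma A.1, the system $\dot z=-\Gamma K(z+r-p)$, $\dot r=\gamma_0z$ is exponentially stable for small $\gamma_0$, since its reduced equation is $\dot r=p-r$. Fix such a $\gamma_0$ that also meets the requirements of Step 4. A second use of Lemma A.1 shows that (A.6) is exponentially stable for small $\delta$.

Every trajectory thus converges to the point where $r=p$ and all other states vanish. The closed loop coincides with this linear system near that point, so the point is locally exponentially stable.

Finally, a perturbation of $(A,B,C)$ of size at most $\delta^4$ preserves $\limsup|e|<E$ for small $\delta$, and it only adds $O(\delta^4)$ to (A.3). Steps 2–4 then hold unchanged. System (A.6) keeps its equilibrium and remains Hurwitz under sufficiently small perturbations. This proves part 2. ∎

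## Appendix B. Proofs of Theorem 2 and Theorem 3

We use the following facts, due to Fiedler and Pták; see [20, Ch. 3].

- $K$ is $P$ if and only if every $e\ne0$ has an index $j$ with $e_j(Ke)_j>0$.
- $K$ is $P_0$ if and only if every $e\ne0$ has an index $j$ with $e_j\ne0$ and $e_j(Ke)_j\ge0$. In that case $K+\kappa I$ is $P$ for all $\kappa>0$.

By Jacobi's identity, inversion preserves both classes. So $\Sigma G$, $H\Sigma$ and $\Sigma H$ are $P$, or $P_0$, simultaneously.

We also use two facts about the Brouwer degree of a locally Lipschitz vector field $f$ [18]. First, an asymptotically stable equilibrium has index $\pm1$. Second, if all solutions exist for $t\ge0$ and have a common ultimate bound, then $-f$ has degree $1$ on large balls. For the second fact, note that the flow $\phi_t$ has a compact global attractor [22]. On a sphere enclosing it, $(\xi-\phi_t(\xi))/t$ is a homotopy without zeros from $-f$ to a field pointing outward.

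Call $(\xi_j,e_j)$ a *rest point* of area $j$ if $f_j(\xi_j,e_j)=0$. Any rest points of the $n$ areas, with outputs $u$ and errors $e$, form a closed-loop equilibrium for the load

$$p=u-He. \tag{B.1}$$

Define

$$w_j:=h_j(\xi_j,e_j)-H_{jj}e_j,\qquad I_j:=\{e_j:\ |H_{kj}e_j|\le2\rho\text{ for all }k\ne j\}.$$

**Lemma B.1.** *Suppose that either (a) the controller is windup-free and locks up at no load in $\rho U$, or (b) $\rho=1$ and the controller has range $1$. Then there are signs $\sigma_j$ such that area $j$ has a rest point with*

$$\sigma_j\operatorname{sgn}(e_j)\,w_j<-\rho \tag{B.2}$$

*at every nonzero $e_j\in I_j$ in case (a), and at every sufficiently small nonzero $e_j$ in case (b).*

*Proof.* **Step 1: the total degree.** Closed-loop equilibria correspond to the zeros of

$$\Phi_p(\xi,e):=\big(-f(\xi,e),\ e-G(h(\xi,e)-p)\big).$$

In case (a), replace $G$ by $tG$ with $t\in[0,1]$. The zeros stay bounded, since $|e|\le2\|G\|$ and the controller is windup-free. At $t=0$ the degree is the product of the degrees of the maps $-f_j(\cdot,0)$, which is $1$. So $\Phi_p$ has total degree $1$.

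In case (b), the closed-loop vector field has a single zero, of index $\pm1$. Both this field and $\Phi_p$ arise from

$$\big(Ax+B(h(\xi,e)-p),\ f(\xi,e),\ e-Cx\big)$$

by eliminating $e$ or $x$. Such an elimination preserves the index up to sign. So $\Phi_p$ has a single zero, of index $\pm1$.

In both cases $\Phi_p$ has a zero for each $p\in\rho U$, and all its zeros have $e=0$ and $h=p$. Hence *each area has rest points with zero error and any prescribed output in $[-\rho,\rho]$.*

Next choose open balls $Z_j$ and compact intervals $J_j\subseteq I_j$ with $0$ in their interior. We require that $Z_j$ contain all rest states with $e_j=0$, and that $f_j\ne0$ on $\partial Z_j\times J_j$.

In case (a), $J_j$ can be arbitrary, and we let $Z_j$ contain all rest states over $J_j$. By excision, the degrees below then do not depend on these choices.

In case (b), the zero of $\Phi_p$ is continuous in $p\in U$, because it is unique and has nonzero index. By (B.1), every rest point with $e_j=0$ is a component of such a zero. These rest points thus form a compact set, and a large $Z_j$ and a short $J_j$ will do.

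**Step 2: a gap.** Every rest point with $0\ne e_j\in I_j$ satisfies

$$|w_j|>\rho. \tag{B.3}$$

Otherwise, give each area $k\ne j$ a rest point with zero error and output $H_{kj}e_j/2$. By (B.1), this is an equilibrium with $e\ne0$ for the load $p_j=w_j$, $p_k=-H_{kj}e_j/2$. That load lies in $\rho U$, a contradiction.

**Step 3: the degree factorizes.** Take $\tau>0$ with $\|H\|\tau\le\rho$ and $[-\tau,\tau]\subseteq J_j$ for all $j$. All zeros of $\Phi_0=(-f,\,G(He-h))$ lie in $\prod_j\big(Z_j\times(-\tau,\tau)\big)$.

Scale the off-diagonal part of $H$ down to zero. A zero of this homotopy in the closed domain has $|w_j|\le\rho$ for all $j$. By (B.3) it has $e=0$, so it is not on the boundary. Therefore

$$\deg\Phi_0=\operatorname{sgn}(\det G)\prod_j\iota_j,\qquad \iota_j:=\deg\big((-f_j,-w_j),\,Z_j\times(-\tau,\tau)\big). \tag{B.4}$$

In particular, $\iota_j=\pm1$.

**Step 4: counting rest points.** For nonzero $e_j\in J_j$, let $N_j(e_j)$ be the degree of $-f_j(\cdot,e_j)$ on $Z_j\cap\{w_j<0\}$. It is well defined by (B.3). We claim that

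$$\iota_j=N_j(e')-N_j(e'')\qquad\text{for all }e''<0<e'\text{ in }J_j. \tag{B.5}$$

By (B.3) and excision, we may compute $\iota_j$ on $Z_j\times(e'',e')$. Approximate $-f_j$ and $w_j$ by smooth maps $F$ and $w$ in general position, closely enough to keep the three degrees. Then $F^{-1}(0)$ consists of circles and of arcs with endpoints on the faces $e_j=e'$ and $e_j=e''$.

Orient these curves so that, for every smooth scalar function $g$, the Jacobian determinant of $(F,g)$ has the sign of the derivative of $g$ along the curve. Taking $g=-w$ shows that $\iota_j$ is the number of arcs ending in $\{w<0\}$ minus the number starting there. Taking $g=e_j$ shows that a zero of index $+1$ on the face $e'$ is the end of an arc, and a zero of index $-1$ is a start. On the face $e''$ the roles are reversed. This proves (B.5).

It follows that $N_j$ takes a constant value $N_j^+$ on positive errors and a constant value $N_j^-$ on negative errors, and that $N_j^+\ne N_j^-$.

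**Step 5: the signs.** In case (a), the degree on $\{w_j>0\}$ is $1-N_j^\pm$. If $N_j^+\ne0$ and $N_j^-\ne1$, then (B.2) holds with $\sigma_j=1$. If $N_j^+\ne1$ and $N_j^-\ne0$, it holds with $\sigma_j=-1$. Both alternatives can fail only if $N_j^+=N_j^-$, which is excluded.

In case (b), $|h_j|\le1$ and (B.3) force $H_{jj}e_jw_j<0$ at every rest point with $0\ne e_j\in J_j$. Some such point exists because $N_j^+\ne N_j^-$, so $H_{jj}\ne0$. One of $N_j^\pm$ is then zero, and the other is the degree of $-f_j(\cdot,e_j)$ on all of $Z_j$. This degree is therefore nonzero, and it is the same for all $e_j\in J_j$. So rest points exist for all $e_j\in J_j$, and (B.2) holds with $\sigma_j=\operatorname{sgn}H_{jj}$. ∎

**Lemma B.2.** *In the setting of Lemma B.1, no vector $e\ne0$ (sufficiently small, in case (b)) satisfies both*

$$\sum_{k\ne j}|H_{jk}e_k|\le2\rho\quad\text{for all }j, \tag{B.6a}$$

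$$\sigma_j\operatorname{sgn}(e_j)(He)_j\le\rho-1\quad\text{whenever }e_j\ne0. \tag{B.6b}$$

*Proof.* Suppose $e$ does. Then $e_j\in I_j$ for all $j$. If $e_j=0$, take a rest point with zero error and output $(He)_j/2$, so that (B.1) gives $|p_j|\le\rho$. If $e_j\ne0$, take a rest point satisfying (B.2), and put $s_j:=\sigma_j\operatorname{sgn}e_j$. Then

$$s_jp_j=s_ju_j-s_j(He)_j\ge-\rho,\qquad s_jp_j=s_jw_j-s_j\sum_{k\ne j}H_{jk}e_k<\rho .$$

So the controller locks up at a load in $\rho U$, a contradiction. ∎

*Proof of Theorem 3.* Suppose a controller has range $1$, and take $\Sigma$ from Lemma B.1(b). If $\Sigma H$ were not $P$, some $e\ne0$ would have $\sigma_je_j(He)_j\le0$ for all $j$. A small positive multiple of $e$ would satisfy (B.6), contradicting Lemma B.2. So $G$ is signed $P$.

Conversely, let $K:=\Sigma G$ be $P$. Take $\Gamma$ from Lemma A.2(i) with $\varepsilon_j=1$, and use

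$$u=[z]_1,\qquad\dot z=\gamma\Gamma\big([z]_1-z-\Sigma e\big).$$

This controller is windup-free. Its reduced system is (A.2) with $q=p$. By Lemma A.1 it has range $1$ for small $\gamma$. ∎

*Proof of Theorem 2.*

1) Let $\Sigma G$ be $P_0$. Take $\kappa>0$ such that $\kappa E\le1-\rho$ and $A-\kappa B\Sigma C$ is Hurwitz. Use the windup-free controller

$$u=[z]_\rho-\kappa\Sigma[e]_E,\qquad\dot z=\gamma\Gamma\big([z]_\rho-z-\Sigma e\big).$$

We have $[e]_E=e$ near the equilibrium, and after a finite time on every trajectory. In that regime, the steady-state gain from $[z]_\rho-p$ to $\Sigma e$ is $(H\Sigma+\kappa I)^{-1}$, which is $P$. Lemma A.2(i) with $\varepsilon_j=\rho$ and Lemma A.1 supply $\Gamma$ and $\gamma$ for which the controller has range $\rho$.

2) For each $\Sigma$, the matrix $\Sigma H$ is not $P_0$. So there is $e^\Sigma\ne0$ with $\sigma_je_j^\Sigma(He^\Sigma)_j<0$ on its support. Scale it so that the sums in (B.6a) are at most $1$. There are finitely many $\Sigma$. Hence for some $\rho_0\in[\frac12,1)$, every pair $(\Sigma,e^\Sigma)$ satisfies (B.6) with $\rho=\rho_0$. By Lemma B.2, no windup-free controller avoids lock-up on $\rho_0U$.

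3) Here $H$ is not diagonal, so $0<\rho_0<1$. Suppose a windup-free controller has no lock-up on $\rho U$, with $\rho=\rho_0$. By (B.4), $\prod_j\iota_j=\operatorname{sgn}\det H$. So $\iota_jH_{jj}<0$ for some $j$.

By (B.5), $N_j^++(1-N_j^-)=2$ if $\iota_j=1$, and $(1-N_j^+)+N_j^-=2$ if $\iota_j=-1$. In either case one of the two summands is nonzero. Thus for each positive $\tau\in I_j$ there is a rest point with $|e_j|=\tau$ and $sw_j<-\rho$, where $s:=\iota_j\operatorname{sgn}e_j$. At that point,

$$-1\le su_j=sw_j-|H_{jj}|\tau<-\rho-|H_{jj}|\tau .$$

If $\ell_j=0$, then $I_j=\mathbb R$ and this fails for large $\tau$. Otherwise $\tau=2\rho/\ell_j$ gives $\rho<\ell_j/(\ell_j+2|H_{jj}|)\le\rho_0$, a contradiction. ∎

## Appendix C. Proof of Theorem 4

Constraint (2) holds because $(1-|v_j|)|r_j|+|v_j|\le1$.

Take $T$ large enough that $\vartheta:=\|e^{AT}\|\le1$. Let $N:=|x|+|r-p|$ at the start of a cycle. Below, $c$ denotes constants independent of $T$ and $p$. A slot with input $u$ maps $x$ to

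$$-A^{-1}B(u-p)+e^{AT}\big(x+A^{-1}B(u-p)\big). \tag{C.1}$$

We have $|u-p|\le|r-p|+2|v|$. Induction over the slots shows that $|x|$, $|u-p|$ and $|m^l|$ are at most $cN$ throughout the cycle. By (C.1), each sample differs from $G(u-p)$ by at most $c\vartheta N$. Hence

$$|m^0-G(r-p)|\le c\vartheta N,\qquad\big|m^l-\delta^{-1}G[\delta m^{l-1}]_1\big|\le c\vartheta N .$$

Since $|\delta G^l(r-p)|\le1$ and clipping is nonexpansive, induction gives $|m^l-G^{l+1}(r-p)|\le c\vartheta N$. Now $\sum_l\alpha_lG^{l+1}=I$ and $[p]_1=p$. So the values at the start of the next cycle satisfy

$$|r_{\rm new}-p|\le c\vartheta N,\qquad|x_{\rm new}|\le c|r-p|+c\vartheta N .$$

The second bound follows from (C.1) and $|v|\le c|r-p|+c\vartheta N$.

Two cycles therefore multiply $N$ by at most $c\vartheta$, which is below $1$ for large $T$. Together with the bound $cN$ inside each cycle, this proves the theorem. ∎
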